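\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\e}{\varepsilon}
\newcommand{\dev}{\mathscr{D}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\rk}{rank}
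\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Sym}{Sym}

\title[Treewidth and restricted path characteristic functions]{Treewidth Governs the Discriminating Power of Restricted Path Characteristic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The path characteristic function (PCF) of a random path is the expectation of its unitary development. Li, Lyu, Ni and Tao showed that real tridiagonal matrices suffice to determine laws whose expected signatures have infinite radius of convergence, and proposed the resulting restricted PCF distance as a cheap substitute for the dense one. We ask which sparsity patterns can replace dense matrices without losing discriminating power. For time-augmented paths of finite $p$-variation with $p<2$, and distances maximised over matrices of unrestricted norm, the answer is given by treewidth. Every pattern of treewidth at least $Cm^{19}$, and also the $2m\times 4m$ grid, separates every pair of laws at least as well as all skew-Hermitian matrices of order $m$. No pattern of treewidth $w$ does so when $m\geq 130(w+1)$.

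For fixed bandwidth the worst-case loss is exponential, uniformly in the order of the matrices. In particular, there are pairs of laws of scalar piecewise linear paths with about $N$ corners whose dense distance of order $130$ is bounded below, while their tridiagonal distance, in operator norm, is at most $5e^{-cN}$ at every order. An exponential worst-case loss against order $m$ also occurs for every fixed linear space of skew-Hermitian matrices of dimension less than $m^2/2$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec: intro}

Comparing the laws of two stochastic processes is a basic task in stochastic analysis, in hypothesis testing, and in the training of generative models. Chevyrev--Lyons \cite{cl} proved that the law of the signature of a random path is determined by the expectations of its unitary developments. Lou--Li--Ni \cite{pcf} turned this \emph{path characteristic function} (PCF) into a trainable distance, in which the matrices defining the development are optimised so as to separate the two laws as far as possible.

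A dense skew-Hermitian matrix of order $k$ has $k^2$ parameters, and Li--Lyu--Ni--Tao \cite{llnt} asked whether they are all needed. They recovered every signature coefficient from real tridiagonal matrices, which have $k-1$ parameters. They deduced that the tridiagonal PCF determines time-augmented laws whose expected signatures have infinite radius of convergence. In their experiments, the trained tridiagonal distance performed about as well as the dense one.

A uniqueness theorem says that a distance is non-zero. For a test statistic or a loss function, one also needs to know how large it is. In this paper we compare the sizes of the restricted and dense distances for \emph{every} sparsity pattern. There are three conclusions.
\begin{enumerate}
\item A pattern of large treewidth loses nothing against dense matrices of a given order, for any pair of laws of time-augmented paths of finite $p$-variation, $p<2$.
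\item A pattern of small treewidth loses an exponential factor on suitable laws. For tridiagonal matrices, raising the order does not repair the loss in operator norm.
\item No linear restriction with fewer than half as many parameters as the dense matrices avoids such a loss.
\end{enumerate}
We now introduce the notions needed for the precise statements.

\subsection{Path development and the trained distance}

Fix $T>0$, $d\geq 1$ and $1\leq p<2$. Let $\mathcal V_p$ be the Banach space of continuous paths $\gamma:[0,T]\to\R^d$ of finite $p$-variation with $\gamma_0=0$. A \emph{law} is a Borel probability measure on $\mathcal V_p$. Scalar paths are placed on the first coordinate axis.

Write $\uu(k)$ for the skew-Hermitian $k\times k$ matrices. For $M=(M_0,\ldots,M_d)\in\uu(k)^{d+1}$, the \emph{development} of the time-augmented path is $\dev_\gamma(M):=Y_T$, where $Y$ solves the Young equation
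\begin{equation}\label{eq: dev}
\dd Y_t=Y_t\Big(M_0\,\dd t+\sum_{j=1}^d M_j\,\dd\gamma^j_t\Big),\qquad Y_0=I_k .
\end{equation}
The PCF of a law $\mu$ is $\Phi_\mu(M):=\E_{\gamma\sim\mu}[\dev_\gamma(M)]$.

\begin{definition}
For a real linear subspace $\fa\subset\uu(k)$, the \underline{trained distance} restricted to $\fa$ is
\[
\Delta_\fa(\mu,\nu):=\sup_{M\in\fa^{d+1}}\|\Phi_\mu(M)-\Phi_\nu(M)\|,
\]
where $\|\cdot\|$ is the operator norm. With the Hilbert--Schmidt norm we write $\Delta^{\HS}_\fa$.
\end{definition}

Note that $\Delta_\fa\leq\Delta_\fa^\HS\leq\sqrt k\,\Delta_\fa$. When $\fa$ is the space $\mathfrak t(k)$ of real skew-symmetric tridiagonal matrices, $\Delta_\fa^\HS$ is the trained restricted distance of \cite[\S6.1]{llnt}.

\subsection{Sparsity patterns and treewidth}

A \emph{sparsity pattern} is a graph $G$ on $[k]:=\{1,\ldots,k\}$. Let $\uu(G)$ consist of the matrices in $\uu(k)$ that vanish outside the diagonal and the edges of $G$. Let $\so(G)$ consist of the real matrices in $\uu(G)$. Thus $\so(G)$ has one parameter per edge, and it equals $\mathfrak t(k)$ when $G$ is the path $1,2,\ldots,k$.

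\begin{question}\label{q: main}
For which $G$ and $m$ does $\Delta_{\so(G)}(\mu,\nu)\geq\Delta_{\uu(m)}(\mu,\nu)$ hold for all laws $\mu,\nu$? When it fails, by how much?
\end{question}

A \emph{tree decomposition} of $G$ assigns a set of vertices, called a \emph{bag}, to each node of a tree. Every edge must lie in some bag, and the bags containing a given vertex must form a non-empty subtree. The \emph{width} is the largest size of a bag minus one. The \emph{treewidth} $\tw(G)$ is the least possible width. The \emph{pathwidth} $\pw(G)$ is the least width when the tree is a path. The pattern of half-bandwidth $b$, in which distinct $u,v$ are adjacent when $|u-v|\leq b$, has $\tw(G)\leq\pw(G)\leq b$.

\subsection{Main Theorems}

Our first result says that large treewidth is sufficient. It involves no moment assumption, and the pattern does not depend on $T$, $d$, $p$ or the laws.

\begin{theorem}\label{thm: A}
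There is an absolute constant $C_0$ with the following property. Let $m\geq1$, and let $G$ be either the $2m\times4m$ square grid or any graph with $\tw(G)\geq C_0m^{19}$. Then, for all laws $\mu,\nu$ on $\mathcal V_p$ with $1\leq p<2$,
\[
\Delta_{\so(G)}(\mu,\nu)\geq\Delta_{\uu(m)}(\mu,\nu)\qquad\text{and}\qquad
\Delta^\HS_{\so(G)}(\mu,\nu)\geq\Delta^\HS_{\uu(m)}(\mu,\nu).
\]
\end{theorem}

For the converse we use the telegraph process \cite{kac}. Let $\mu_N$ be the law of the scalar path whose slope starts at $+1$ or $-1$ with equal probability and changes sign at the points of a Poisson process of rate $N/T$. It has $N$ corners on average.

\begin{theorem}\label{thm: B}
For each $m\geq130$ there are constants $c,\beta,N_0>0$, depending only on $m$, and laws $\nu_N$ with $\dd\nu_N/\dd\mu_N\leq2$, such that for all $N\geq N_0$
\begin{equation}\label{eq: dense}
\Delta_{\uu(m)}(\mu_N,\nu_N)\geq\frac1{5m},
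\end{equation}
whereas every graph $G$ on $k\geq2$ vertices satisfies the following.
\begin{enumerate}
\item[(i)] If $100(\tw(G)+1)\leq m$, then $\Delta_{\uu(G)}(\mu_N,\nu_N)\leq5\exp\big(-cN/(\log k)^\beta\big)$.
\item[(ii)] If $130\pw(G)\leq m$, then $\Delta_{\uu(G)}(\mu_N,\nu_N)\leq5e^{-cN}$, regardless of $k$.
\end{enumerate}
\end{theorem}

These laws live on paths of bounded length, so their expected signatures have infinite radius of convergence. By \cite{llnt}, the tridiagonal PCF distinguishes them. Yet, for $m=130$, part (ii) gives
\[
\sup_{k}\Delta_{\mathfrak t(k)}(\mu_N,\nu_N)\leq5e^{-cN}.
\]
Hence the Hilbert--Schmidt distance of \cite{llnt} cannot match \eqref{eq: dense} unless its order is exponential in $N$.

The two theorems answer Question~\ref{q: main} up to a polynomial. Define the \emph{effective order} $\ord(G)$ as the largest $m$ such that $\Delta_{\so(G)}\geq\Delta_{\uu(m)}$ on all pairs of laws, and as $0$ if there is no such $m$.

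\begin{corollary}\label{cor}
Every graph satisfies
\[
\big\lfloor(\tw(G)/C_0)^{1/19}\big\rfloor\leq\ord(G)<130(\tw(G)+1).
\]
In particular, a family of patterns has unbounded effective order if and only if it has unbounded treewidth. The pattern of half-bandwidth $b\geq1$ and order $k\geq2b^2$ has $\lfloor b/2\rfloor\leq\ord(G)<130b$.
\end{corollary}

For the last assertion, note that the $2m\times4m$ grid, numbered along its short sides, has half-bandwidth $2m$. This grid has fewer than $16m^2$ edges. That is optimal up to a constant factor, even among all linear restrictions.

\begin{theorem}\label{thm: C}
Let $m\geq2$ and $k\geq1$, and let $\fa\subset\uu(k)$ be a real linear subspace with $\dim\fa<m^2/2$. There are $c>0$ and laws $\nu_N$, depending on $\fa$ and $m$, such that $\dd\nu_N/\dd\mu_N\leq2$, \eqref{eq: dense} holds for all large $N$, and $\Delta_\fa(\mu_N,\nu_N)\leq5e^{-cN}$.
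\end{theorem}

For example, the space $\mathfrak t(5)$ used in the experiments of \cite{llnt} is, in the worst case, exponentially weaker than $\uu(3)$.

\begin{remark}
The proof of Theorem~\ref{thm: A} uses the time coordinate and lets $\|M_0\|$ be large. The theorem is false for rough paths with $p>2$; see Proposition~\ref{prop: BM}. Theorems~\ref{thm: B} and \ref{thm: C} concern specially constructed laws, whose corners occur at random times and not on a fixed grid. They do not conflict with the experiments of \cite{llnt}. We do not know whether the logarithm in Theorem~\ref{thm: B}(i) can be removed, and we do not claim that the numerical constants or the exponent $19$ are sharp.
\end{remark}

\subsection{Earlier work and the ideas of the proofs}

The closest earlier results concern uniqueness or density. Besides \cite{cl,pcf,llnt}, Zhao \cite[\S19]{zhao} has used tridiagonal developments to show that an expected signature with positive radius of convergence determines the law. Walker \emph{et al.}\ \cite{slice} prove that several classes of structured linear differential equations are as expressive as dense ones, when the linear readout may have arbitrary norm. The trained distance corresponds to a readout of bounded norm. To our knowledge, neither direction of Corollary~\ref{cor} was known.

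Theorem~\ref{thm: A} rests on the fact that a strong coupling confines a unitary evolution to its eigenspaces. This is the quantum Zeno limit of Facchi--Pascazio \cite{zeno}; related perturbative constructions make planar lattices universal for many-body Hamiltonians \cite{cmp}. We extend the limit to paths of finite $p$-variation by randomising the coupling, using Wiener's relation between Fourier coefficients and quadratic variation \cite{wiener}. The contraction of subgraphs by strong couplings, and the triangular array with a large kernel, are adapted from Colin de Verdi\`ere's work on eigenvalue multiplicities and treewidth \cite{cdv}. The parity step is a case of a theorem of Thomassen \cite{thomassen}, which we reprove to obtain a polynomial bound.

The main new argument is the one for Theorem~\ref{thm: B}. Slow decay in $N$ would force a sparse pair of matrices to contain an approximate copy of a generic dense pair. Such a copy attaches a positive semidefinite $m\times m$ matrix to each set of vertices. Its \emph{median eigenvalue} vanishes on single vertices and is about $1/m$ on the whole graph. We show that it is nearly additive across cuts of low rank, which gives a contradiction. The norms of the sparse matrices never enter. For bounded pathwidth, an induction on rank also removes the dependence on their order.

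\subsection{Organisation}

In \S\ref{sec: notation} we fix notation and state the results that we quote. The strong coupling limit is established in \S\ref{sec: clock}, and Theorem~\ref{thm: A} is proved in \S\ref{sec: A}. In \S\ref{sec: gap} we rule out approximate copies of generic pairs. In \S\ref{sec: laws} we construct $\nu_N$, prove Theorems~\ref{thm: B} and \ref{thm: C}, and treat Brownian motion.

\section{Notations and quoted results}\label{sec: notation}

\subsection{Matrices}
We write $\ii=\sqrt{-1}$, and $\HH$ for the real vector space of Hermitian $m\times m$ matrices. A pair $(a_+,a_-)\in\HH^2$ is \emph{irreducible} if only scalars in $\HH$ commute with both. Almost every pair is irreducible: it suffices that $a_+$ have simple spectrum and that $a_-$ have no zero entry in an eigenbasis of $a_+$.

The $n$-th largest singular value $s_n(X)$ is the distance, in operator norm, from $X$ to the matrices of rank less than $n$. We set $s_0:=\infty$. The symbol $E_{uv}$ denotes a matrix unit. For a graph $G$, let $\Sym(G)$ be the real symmetric matrices supported on the diagonal and the edges, and let $\Sym_0(G)$ be those with zero diagonal.

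We write $\fa\succeq\fb$ if $\Delta_\fa\geq\Delta_\fb$ and $\Delta^\HS_\fa\geq\Delta^\HS_\fb$ on all pairs of laws. This relation is transitive. It holds whenever $\fa$ contains a unitary conjugate of $\fb$.

\subsection{Quoted results}
We use the continuity of the solution of $\dd Z=Z\,\dd\Xi$ as a function of the driver $\Xi$ in $q$-variation, $q<2$ \cite{fv}, and the elementary dimension theory of semialgebraic sets \cite{bcr}. We also use the following four results.
\begin{enumerate}
\item[(R1)] There are absolute constants $c_1,c_2$ such that, for $g\geq2$, every graph of treewidth at least $c_1g^9\log^{c_2}g$ has the $g\times g$ grid as a minor. This is the bound of Chuzhoy--Tan \cite{ct} for the grid theorem of Robertson--Seymour \cite{rs}.
\item[(R2)] A graph on $k\geq2$ vertices with treewidth $w$ has a tree decomposition of width at most $3w+2$ on a rooted binary tree of depth $O(\log k)$ (Bodlaender \cite{bod}).
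\item[(R3)] If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\leq C|f|^\theta$ for some $C$ and $\theta\in(0,1]$ (\L ojasiewicz; see \cite[Corollary~2.6.7]{bcr}).
\item[(R4)] Let $\mathcal L$ act on a finite-dimensional Hilbert space, with ${\rm Re}\langle\mathcal Lx,x\rangle\leq0$ and $\|(\mathcal L-\ii\omega)x\|\geq\kappa\|x\|$ for all $x$ and all $\omega\in\R$. Then $\|e^{t\mathcal L}\|\leq e^{\pi/2-\kappa t}\leq5e^{-\kappa t}$ for $t\geq0$ (Wei \cite[Theorem~1.3]{wei}).
\end{enumerate}

\section{Strong coupling in the time direction}\label{sec: clock}

For $h>0$, let $\Lambda$ be a real random variable with the Fej\'er density
\[
\Lambda\longmapsto\frac1{2\pi h}\Big|\int_{-h}^0e^{\ii\Lambda y}\,\dd y\Big|^2 .
\]
For real $\alpha\neq0$, the variable $\alpha\Lambda$ has the same density with $h/|\alpha|$ in place of $h$.

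\begin{lemma}\label{lem: osc}
Let $x:[0,T]\to\R$ be continuous and of finite $p$-variation, and let $p<q<2$. Then $z_t:=\int_0^te^{\ii\Lambda u}\,\dd x_u$ satisfies $\E\|z\|_{q\text{-}{\rm var}}\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
Fix $s<t$. Let $\tilde x$ be the continuous function on $\R$ that equals $x$ on $[s,t]$ and is constant on either side. Put $g(y):=\tilde x(y+h)-\tilde x(y)$. Then
\[
\int_\R e^{\ii\Lambda y}g(y)\,\dd y=(z_t-z_s)\int_{-h}^0e^{\ii\Lambda y}\,\dd y .
\]
For smooth $x$ this is Fubini's theorem. It extends to continuous $x$ since, after integration by parts, both sides are continuous in the uniform norm. By Plancherel's theorem,
\[
\E|z_t-z_s|^2=\frac1h\int_0^h\sum_{n\in\mathbb Z}|g(y+nh)|^2\,\dd y .
\]
The inner sum runs over the increments of $x$ along a partition of $[s,t]$ of mesh at most $h$.

Choose $p'\in(2p/q,2)$, so that $p'>p$. Let $\varpi$ be the modulus of continuity of $x$, and put $\phi(t):=t+\|x\|^p_{p\text{-}{\rm var};[0,t]}$. The function $\phi$ is continuous and strictly increasing, and
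\[
\E|z_t-z_s|^2\leq\varpi(h)^{2-p'}\big(\phi(t)-\phi(s)\big)^{p'/p}.
\]
Define $t^n_j$ by $\phi(t^n_j)=j2^{-n}\phi(T)$. An interval between two such points is a union of non-overlapping intervals $[t^n_j,t^n_{j+1}]$, at most two for each $n$. Minkowski's inequality and continuity therefore give
\[
\|z\|_{q\text{-}{\rm var}}\leq2\sum_{n\geq0}\Big(\sum_j\big|z_{t^n_{j+1}}-z_{t^n_j}\big|^q\Big)^{1/q}.
\]
By Jensen's inequality, the expectation is at most $C\varpi(h)^{1-p'/2}\sum_n2^{n(1/q-p'/(2p))}$, with $C$ independent of $h$. The series converges and $\varpi(h)\to0$.
\end{proof}

\begin{proposition}\label{prop: zeno}
Let $\fa\subset\uu(k)$ be a real linear subspace. If $V:\C^n\to\C^k$ is an isometry onto an eigenspace of some $H\in\fa$, then $\fa\succeq V^*\fa V$.
\end{proposition}

\begin{proof}
Let $H=\sum_\omega\ii\omega\Pi_\omega$ be the spectral decomposition. Fix $M\in\fa^{d+1}$, and put
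\[
M^\Lambda:=(M_0+\Lambda H,M_1,\ldots,M_d)\in\fa^{d+1},\qquad \widehat M_j:=\sum_\omega\Pi_\omega M_j\Pi_\omega .
\]
Write $\gamma^0_t:=t$. If $Y$ solves \eqref{eq: dev} for $M^\Lambda$, then $Z_t:=Y_te^{-\Lambda tH}$ solves $\dd Z=Z\,\dd\Xi$ with
\[
\Xi_t=\sum_{j=0}^d\widehat M_j\gamma^j_t+\sum_{j=0}^d\sum_{\omega\neq\omega'}\Pi_\omega M_j\Pi_{\omega'}\int_0^te^{\ii\Lambda(\omega-\omega')u}\,\dd\gamma^j_u .
\]
By Lemma~\ref{lem: osc}, the second term tends to zero in $q$-variation, in probability, as $h\to0$. Hence $\dev_\gamma(M^\Lambda)e^{-\Lambda TH}\to\dev_\gamma(\widehat M)$ in probability for each $\gamma$.

All these matrices are unitary. By bounded convergence and Fubini's theorem, for any laws $\mu,\nu$ and any $\eta>0$ there is a value of $\Lambda$ with
\[
\int\big\|\dev_\gamma(M^\Lambda)e^{-\Lambda TH}-\dev_\gamma(\widehat M)\big\|_\HS\,\dd(\mu+\nu)(\gamma)<\eta .
\]
The unitary $e^{-\Lambda TH}$ does not depend on $\gamma$. Also $\widehat M_jV=V(V^*M_jV)$, so $V^*\dev_\gamma(\widehat M)V=\dev_\gamma(V^*MV)$. Thus, in either norm,
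\[
\big\|(\Phi_\mu-\Phi_\nu)(V^*MV)\big\|\leq\big\|(\Phi_\mu-\Phi_\nu)(M^\Lambda)\big\|+\eta .\qedhere
\]
\end{proof}

\section{Patterns of large treewidth}\label{sec: A}

Recall that a minor is given by disjoint connected \emph{branch sets}, one for each of its vertices, with an edge between the branch sets of any two adjacent vertices.

\begin{proof}[Proof of Theorem~\ref{thm: A}]
There are four steps.

\smallskip\noindent{\bf Step 1.}
\emph{Some bipartite subgraph $G'$ of $G$ has the $2m\times4m$ grid as a minor.}

This is clear if $G$ is the grid. Otherwise put $g:=4m$. By (R1), if $C_0$ is large enough, $G$ has a $2g^2\times2g^2$ grid minor. Choose a properly two-coloured spanning tree in each branch set, and one edge of $G$ for each edge of the grid. Call a grid edge \emph{odd} if the ends of the chosen edge have the same colour. The parity of a grid path or cycle is that of its number of odd edges. A subgraph of the grid without odd cycles lifts to a bipartite subgraph of $G$, after the colours are exchanged in some of the trees. So we are done if some $g\times g$ subgrid has no odd cycle.

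Suppose instead that each has one. Any two distinct vertices of such a subgrid are then joined inside it by paths of both parities. Indeed, the subgrid is $2$-connected, so the two vertices can be joined to the odd cycle by disjoint paths, and we may go round the cycle either way.

Tile the large grid by $g\times g$ boxes indexed by $\{0,\ldots,2g-1\}^2$. Mark the lower left corner of each box whose indices are both even. Join each marked vertex to the next one on its right as follows. Follow the bottom side of its own box, cross the next box from its lower left to its lower right corner, and take one more edge. Choose the crossing so that the whole path is even. Join marked vertices vertically in the same way, using left sides. These paths are internally disjoint. They form a subdivided $g\times g$ grid without odd cycles, which proves the claim.

\smallskip\noindent{\bf Step 2.}
\emph{Reduction to a triangular array.}

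Put $n:=2m$. Let $\Gamma$ be the graph on the pairs $(i,j)$, $1\leq i\leq j\leq n$, formed by the triangles
\[
\{(i,j),\,(i,j-1),\,(i+1,j)\},\qquad i<j .
\]
In the grid with $n$ rows and $2n$ columns, assign to $(i,j)$ the two vertices in row $j-i+1$ and columns $i+j-1$, $i+j$. This exhibits $\Gamma$ as a minor of the grid. Hence $\Gamma$ is a minor of $G'$, with branch sets $B_v$ of at least two vertices each.

We may assume that $G'$ contains all vertices of $G$. Conjugation by the diagonal matrix with entries $1$ on one colour class and $\ii$ on the other maps $\so(G')$ onto $\ii\Sym_0(G')$.

Let $A_v$ be the adjacency matrix of the subgraph of $G'$ induced on $B_v$, scaled to have largest eigenvalue $1$. By the Perron--Frobenius theorem this eigenvalue is simple, with a unit eigenvector $\psi_v$ that is positive on $B_v$ and zero elsewhere. The matrix $V$ with columns $\psi_v$ is an isometry onto an eigenspace of $\ii\sum_vA_v$. We have $V^*A_vV=E_{vv}$. If $uu'$ is an edge between $B_v$ and $B_{v'}$, then $V^*(E_{uu'}+E_{u'u})V$ is a positive multiple of $E_{vv'}+E_{v'v}$. Proposition~\ref{prop: zeno} now gives
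\[
\so(G)\succeq\ii\Sym_0(G')\succeq\ii\Sym(\Gamma).
\]

\smallskip\noindent{\bf Step 3.}
\emph{From the triangular array to dense symmetric matrices.}

The matrix of the quadratic form $\sum_{i<j}(y_{ij}-y_{i,j-1}-y_{i+1,j})^2$ lies in $\Sym(\Gamma)$. Its kernel has dimension $n$ and consists of the vectors
\[
y_{ij}=\sum_{l=i}^j\binom{j-i}{l-i}x_l,\qquad x\in\R^n .
\]
Let $V$ now be a real isometry onto this kernel. For $v=(i,j)$, the matrix $V^*E_{vv}V$ represents the restriction of the form $y_{ij}^2$. As a polynomial in $x$, this form contains the monomial $x_ix_j$, and all its other monomials $x_{i'}x_{j'}$ have $|j'-i'|<j-i$. These $n(n+1)/2$ forms are therefore linearly independent, and they span all quadratic forms on the kernel. By Proposition~\ref{prop: zeno}, $\ii\Sym(\Gamma)\succeq\ii\Sym(K_n)$, where $K_n$ is the complete graph.

\smallskip\noindent{\bf Step 4.}
\emph{From real to complex matrices.}

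Let $X+\ii X'\in\HH$ with $X,X'$ real, and put $Vz:=(z,-\ii z)/\sqrt2$ for $z\in\C^m$. Then
\[
\begin{pmatrix}X&-X'\\X'&X\end{pmatrix}V=V(X+\ii X'),
\]
and the block matrix is real symmetric. So every development with coefficients in $\uu(m)$ is the restriction to an invariant subspace of one with coefficients in $\ii\Sym(K_{2m})$. Hence $\ii\Sym(K_{2m})\succeq\uu(m)$, and the theorem follows by transitivity.
\end{proof}

\section{An obstruction for patterns of small treewidth}\label{sec: gap}

Fix $(a_+,a_-)\in\HH^2$. For Hermitian $k\times k$ matrices $A_\pm$, define the \emph{mismatch}
\begin{equation}\label{eq: mismatch}
\e(A_+,A_-):=\min\Big\{\|\Psi_+-\Psi_-\|_\HS+\sum_\pm\|A_\pm\Psi_\pm-\Psi_\pm a_\pm\|_\HS\Big\}.
\end{equation}
The minimum is over $\Psi_\pm\in\C^{k\times m}$ with $\|\Psi_+\|_\HS^2+\|\Psi_-\|_\HS^2=1$. For a real subspace $\fa\subset\uu(k)$, with entrywise conjugate $\bar\fa$, put
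\[
\e(\fa):=\inf\big\{\e(A_+-\omega I,A_--\omega I):\ \omega\in\R,\ (\ii A_+,\ii A_-)\in\fa^2\cup\bar\fa^2\big\}.
\]
For $\fa=\uu(G)$ the shift and the conjugation are redundant.

In this section we bound $\e(\fa)$ from below. Until \S\ref{sec: params} we assume $m\geq130$ and put $\rho:=\lfloor(m-1)/8\rfloor$. Constants may depend on $m$ and $a_\pm$, but never on $k$, $G$ or $A_\pm$.

\subsection{Generic pairs and the median eigenvalue}

For $Q\in\HH$ define the Hermitian $2m\times2m$ matrix
\[
DQ:=\ii[a_+,Q]\oplus\ii[a_-,Q].
\]

\begin{lemma}\label{lem: generic}
For almost every $(a_+,a_-)$, each $Q\in\HH$ with $\rk DQ\leq\rho$ has an eigenvalue of multiplicity at least $m-2\rho$.
\end{lemma}

\begin{proof}
Fix integers $\rho_\pm\geq0$ with sum $\rho$. Fix multiplicities $m_1,m_2,\ldots$ with sum $m$, all at most $m-2\rho-1$. Then
\[
n:=m^2-\sum_jm_j^2=\sum_jm_j(m-m_j)\geq m(2\rho+1).
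\]
The matrices $Q$ with these multiplicities form a semialgebraic set of dimension at most $n+m$. For each of them, the map $a\mapsto\ii[a,Q]$ on $\HH$ has a kernel of dimension $m^2-n$. The Hermitian matrices of rank at most $r$ form a set of dimension $2mr-r^2$. So the triples $(Q,a_+,a_-)$ with $\rk[a_\pm,Q]\leq\rho_\pm$ form a semialgebraic set of dimension at most
\[
n+m+2(m^2-n)+2m\rho-\rho_+^2-\rho_-^2<2m^2 .
\]
Its projection to $\HH^2$ is a null set. There are finitely many cases.
\end{proof}

Fix an irreducible pair as in Lemma~\ref{lem: generic}. Let $\lambda(Q)$ be the $\lceil m/2\rceil$-th largest eigenvalue of $Q\in\HH$. The function $\lambda$ is semialgebraic, positively homogeneous and $1$-Lipschitz. Moreover,
\begin{equation}\label{eq: median}
\lambda(tI+R)=t\qquad\text{whenever }\rk R<m/2 .
\end{equation}
Put $\delta(Q):=s_{\rho+1}(DQ)$.

\begin{lemma}\label{lem: two}
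There are $C$ and $\theta\in(0,1]$ such that, for all $Q,Q'\in\HH$,
\begin{equation}\label{eq: holder}
|\lambda(Q+Q')-\lambda(Q)-\lambda(Q')|\leq C\big(\|Q\|+\|Q'\|\big)^{1-\theta}\big(\delta(Q)+\delta(Q')\big)^\theta .
\end{equation}
Hence, for each $\eta>0$, the left side is at most $\eta(\|Q\|+\|Q'\|)+C(\eta)(\delta(Q)+\delta(Q'))$.
\end{lemma}

\begin{proof}
If $\delta(Q)=\delta(Q')=0$, then each of $Q,Q'$ is a scalar plus a matrix of rank at most $2\rho$. Since $4\rho<m/2$, the left side vanishes by \eqref{eq: median}. Apply (R3) on the set $\|Q\|+\|Q'\|=1$ and rescale. The last assertion follows from Young's inequality.
\end{proof}

Iterating Lemma~\ref{lem: two} loses a factor that grows with the number of terms. The next lemma avoids this when the low rank parts share a small subspace.

\begin{lemma}\label{lem: many}
For each $\zeta>0$ there is $C_\zeta$ with the following property. For every orthogonal projection $P$ on $\C^{2m}$ with $\dim\ker P\leq\rho/2$, and every finite family $Q_j\in\HH$,
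\[
\lambda\Big(\sum_jQ_j\Big)\leq\sum_j\Big(\lambda(Q_j)+\zeta\|Q_j\|+C_\zeta\|P(DQ_j)P\|\Big).
\]
\end{lemma}

\begin{proof}
The matrix $DQ-P(DQ)P$ has rank at most $\rho$. So $\delta(Q)$ is bounded by the seminorm $\|P(DQ)P\|$. For at most $m^2+1$ terms, the claim follows by applying Lemma~\ref{lem: two} at most $m^2$ times, with $\eta=\zeta/m^2$.

In general, call the summand on the right $f(Q_j)$. The function $f$ is positively homogeneous. By Carath\'eodory's theorem for cones in $\HH\times\R$, there are $c_j\geq0$, at most $m^2+1$ of them non-zero, such that
\[
\sum_j\big(Q_j,f(Q_j)\big)=\sum_jc_j\big(Q_j,f(Q_j)\big).
\]
Apply the first case to the matrices $c_jQ_j$.
\end{proof}

\subsection{The flux through a cut}

Let $\ii A_\pm\in\uu(G)$, write $\e:=\e(A_+,A_-)$, and let $\Psi_\pm$ attain the minimum in \eqref{eq: mismatch}. For $S\subset[k]$, with coordinate projection $P_S$, define the \emph{mass}, \emph{flux} and \emph{error}
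\[
Q_S:=\sum_\pm\Psi_\pm^*P_S\Psi_\pm,\qquad
F_S:=\bigoplus_\pm2\ii\,\Psi_\pm^*[A_\pm,P_S]\Psi_\pm,\qquad
\xi_S:=\sum_{v\in S}\|F_{\{v\}}-DQ_{\{v\}}\| .
\]
All three are additive over disjoint sets, and $\|F_S-DQ_S\|\leq\xi_S$. Also $Q_S\geq0$, $\tr Q_{[k]}=1$, and $F_S$ is Hermitian.

\begin{lemma}\label{lem: flux}
We have $\lambda(Q_{\{v\}})=0$ for every vertex $v$, and
\begin{equation}\label{eq: total}
\xi_{[k]}\leq C\e,\qquad\lambda(Q_{[k]})\geq\frac1m-C\e .
\end{equation}
If some set of $r$ vertices meets every edge between $S$ and its complement, then $\rk F_S\leq4r$.
\end{lemma}

\begin{proof}
The first claim holds because $\rk Q_{\{v\}}\leq2$. Put $R_\pm:=A_\pm\Psi_\pm-\Psi_\pm a_\pm$ and $Q_S^\pm:=\Psi_\pm^*P_S\Psi_\pm$. Since $A_\pm$ is Hermitian,
\[
\Psi_\pm^*[A_\pm,P_S]\Psi_\pm=[a_\pm,Q_S^\pm]+R_\pm^*P_S\Psi_\pm-\Psi_\pm^*P_SR_\pm .
\]
Moreover $2Q_S^\pm-Q_S=\pm(Q_S^+-Q_S^-)$. Hence
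\[
\|F_S-DQ_S\|\leq C\Big(\|P_S(\Psi_+-\Psi_-)\|_\HS+\sum_\pm\|P_SR_\pm\|_\HS\Big)\sum_\pm\|P_S\Psi_\pm\|_\HS .
\]
Summing over singletons and using the Cauchy--Schwarz inequality gives $\xi_{[k]}\leq C\e$.

Since $F_{[k]}=0$, we get $\|DQ_{[k]}\|\leq C\e$. The kernel of $D$ consists of the scalars and $\tr Q_{[k]}=1$. So $\|Q_{[k]}-I/m\|\leq C\e$, which proves \eqref{eq: total}.

Finally, $[A_\pm,P_S]=(I-P_S)A_\pm P_S-P_SA_\pm(I-P_S)$. The non-zero entries of each term lie in a total of $r$ rows and columns, so each term has rank at most $r$.
\end{proof}

\subsection{Bounded treewidth}

\begin{proposition}\label{prop: tw}
If $G$ has $k\geq2$ vertices and $100(\tw(G)+1)\leq m$, then $\e(\uu(G))\geq c(\log k)^{-1/\theta}$.
\end{proposition}

\begin{proof}
Take the decomposition in (R2). Its bags have at most $r:=3\tw(G)+3$ vertices, and $4r\leq\rho$. For a node $t$, let $N_t$ be the set of vertices whose highest bag is that of $t$. Let $S_t$ be the union of the sets $N_{t'}$ over $t$ and its descendants.

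An edge leaving $S_t$ lies in a bag at or below $t$, and its outer end also lies in a bag above $t$. That end therefore belongs to the bag of $t$. This bag also contains $N_t$. So it meets every edge leaving $S_t$, $S_t\setminus N_t$, or any subset of $N_t$. By Lemma~\ref{lem: flux}, all these sets $S$ have $\rk F_S\leq\rho$, and hence $\delta(Q_S)\leq\xi_S$.

Starting at the root, split $S_t$ into $N_t$ and $S_t\setminus N_t$. Split the latter into the sets of the children of $t$, and split $N_t$ by removing one vertex at a time. This reduces $[k]$ to singletons in at most $C\log k$ rounds of binary splits. By \eqref{eq: holder}, each split $S=S'\sqcup S''$ satisfies
\[
\lambda(Q_S)\leq\lambda(Q_{S'})+\lambda(Q_{S''})+C(\tr Q_S)^{1-\theta}\xi_S^\theta .
\]
The sets split in one round are disjoint. By H\"older's inequality, their error terms add up to at most $C\xi_{[k]}^\theta$. Lemma~\ref{lem: flux} now gives $1/m-C\e\leq C\e^\theta\log k$, which proves the claim.
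\end{proof}

\subsection{Bounded pathwidth}

The logarithm above counts scales. Along a line the flux is a Lipschitz curve of matrices of bounded rank, and we can use induction on its number of large singular values instead.

\begin{proposition}\label{prop: pw}
If $130\pw(G)\leq m$, then $\e(\uu(G))\geq c$, where $c>0$ does not depend on $G$.
\end{proposition}

\begin{proof}
There are five steps.

\smallskip\noindent{\bf Step 1.} \emph{A continuous parametrisation.}
Let $w:=\pw(G)$. Number the vertices in order of first appearance in a path decomposition of width $w$. If $u\leq v$ has a neighbour greater than $v$, then $u$ lies in the first bag containing $v+1$. There are at most $w$ such $u$. So $\rk F_{\{1,\ldots,v\}}\leq4w$.

Cut $I_0:=[0,1+\xi_{[k]}]$ into consecutive \emph{cells} of lengths $\tr Q_{\{v\}}+\xi_{\{v\}}$. Spread the mass, flux and error of each vertex uniformly over its cell; all three vanish if the cell has length zero. This defines $Q_I$, $F_I$ and $\xi_I$ for intervals $I\subset I_0$. Put $F(t):=F_{[0,t]}$, which is a convex combination of two matrices of rank at most $4w$. Then
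\[
\|Q_I\|\leq|I|,\qquad\|F_I-DQ_I\|\leq\xi_I,\qquad\|F_I\|\leq(\|D\|+1)|I|,\qquad\rk F(t)\leq8w\leq\rho/2 .
\]
In particular $\rk F_I\leq\rho$ and $\delta(Q_I)\leq\xi_I$. Suppose that $I$ is cut into at most $r$ intervals $I_j$. Adding them from left to right by Lemma~\ref{lem: two}, we obtain for every $\zeta>0$
\begin{equation}\label{eq: finite}
\lambda(Q_I)\leq\sum_j\lambda(Q_{I_j})+\zeta|I|+C(\zeta,r)\,\xi_I .
\end{equation}

We prove the following statement by downward induction on $n\geq0$.
\begin{quote}
$(\ast_n)$ For every $\zeta>0$ there are $K,C>0$, depending only on $\zeta$, $n$ and $a_\pm$, such that
\[
\lambda(Q_I)\leq\zeta|I|+C\xi_I
\]
for every closed interval $I\subset I_0$ on which $s_n(F(t))\geq K|I|$.
\end{quote}
For $n=\lfloor\rho/2\rfloor+1$ the hypothesis forces $|I|=0$, so the statement holds.

Let $n\leq\rho/2$, assume $(\ast_{n+1})$, and fix $\zeta>0$. Let $K'$ be the constant $K$ in $(\ast_{n+1})$ for this $\zeta$. Let $C_\zeta$ be as in Lemma~\ref{lem: many}, and put $L:=\|D\|+3$. Choose $\eta\in(0,1)$ and $K\geq2L$ with
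\begin{equation}\label{eq: choice}
\eta\leq\zeta,\qquad C_\zeta\big(2\eta+6L^2/K\big)\leq\zeta .
\end{equation}
Let $I$ be an interval of positive length on which $s_n(F(t))\geq K|I|$.

\smallskip\noindent{\bf Step 2.} \emph{A greedy partition.}
Put $s(t):=s_{n+1}(F(t))$ and fix $h>0$. Let $t_0:=\min I$. Given $t_j$, let $t_{j+1}$ be the least $t\in I$ with
\[
t\geq t_j+h\qquad\text{and}\qquad s(t)\leq\eta(t-t_j),
\]
as long as there is one. This produces $t_0<\cdots<t_\ell$. Set $t_{\ell+1}:=\max I$ and $J_j:=[t_j,t_{j+1}]$ for $0\leq j\leq\ell$. By construction,
\begin{equation}\label{eq: greedy}
\sum_{j=1}^\ell s(t_j)\leq\eta|I|,\qquad\text{and}\qquad s(t)>\eta(t-t_j)\quad\text{for }t_j+h\leq t<t_{j+1}.
\end{equation}

\smallskip\noindent{\bf Step 3.} \emph{Inside the pieces.}
Suppose $|J_j|\geq h/\eta$. Remove from $J_j$ its initial part of length $\eta|J_j|$, whose mass has norm at most $\zeta|J_j|$. On the closure of the rest, $s\geq\eta^2|J_j|$ by \eqref{eq: greedy} and continuity. Cut the rest into $\lceil K'/\eta^2\rceil$ equal parts. Each of them satisfies the hypothesis of $(\ast_{n+1})$. By \eqref{eq: finite},
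\[
\lambda(Q_{J_j})\leq3\zeta|J_j|+C\xi_{J_j}.
\]
Suppose $|J_j|<h/\eta$. If $J_j$ lies in one cell, then $\lambda(Q_{J_j})=0$. At most $k$ of the pieces do not lie in one cell. Altogether,
\begin{equation}\label{eq: inside}
\sum_{j=0}^\ell\lambda(Q_{J_j})\leq3\zeta|I|+C\xi_I+kh/\eta ,
\end{equation}
where $C$ does not depend on $h$.

\smallskip\noindent{\bf Step 4.} \emph{Adding the pieces.}
We claim that
\begin{equation}\label{eq: across}
\lambda(Q_I)\leq\sum_{j=0}^\ell\lambda(Q_{J_j})+3\zeta|I|+C\xi_I ,
\end{equation}
with $C$ independent of $h$ and $\ell$. For $\ell\leq1$ this is \eqref{eq: finite}, so let $\ell\geq2$.

For $1\leq j\leq\ell$, obtain $X_j$ from $F(t_j)$ by keeping $n$ eigenvalues of largest modulus and setting the others to zero. Then $X_j$ is Hermitian, $\rk X_j\leq n$, and $\|F(t_j)-X_j\|=s(t_j)$. By \eqref{eq: greedy},
\begin{equation}\label{eq: variation}
\sum_{j=1}^{\ell-1}\|X_{j+1}-X_j\|\leq(\|D\|+1+2\eta)|I|\leq L|I| .
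\end{equation}
Let $P$ be the orthogonal projection onto $\ker X_1$, so that $\dim\ker P\leq n\leq\rho/2$. We show that
\begin{equation}\label{eq: tangent}
\|P(X_{j+1}-X_j)P\|\leq\frac{6L}K\|X_{j+1}-X_j\| .
\end{equation}
This is trivial if $n=0$. If $n\geq1$, then $s_n(X_1)\geq K|I|$, and $\ker P$ has dimension $n$. With respect to $\ker P\oplus{\rm ran}\,P$, write
\[
X_j=\begin{pmatrix}R_j&B_j\\B_j^*&Z_j\end{pmatrix}.
\]
Since $B_1=0$ and $K\geq2L$, \eqref{eq: variation} gives $\|B_j\|\leq L|I|$ and shows that $R_j$ is invertible with $\|R_j^{-1}\|\leq2/(K|I|)$. As $\rk X_j\leq n$, it follows that $Z_j=B_j^*R_j^{-1}B_j$. Hence
\[
Z_{j+1}-Z_j=(B_{j+1}-B_j)^*R_{j+1}^{-1}B_{j+1}+B_j^*R_{j+1}^{-1}(R_j-R_{j+1})R_j^{-1}B_{j+1}+B_j^*R_j^{-1}(B_{j+1}-B_j).
\]
Each term has norm at most $(2L/K)\|X_{j+1}-X_j\|$, which proves \eqref{eq: tangent}.

Now $F_{J_j}=F(t_{j+1})-F(t_j)$. Combining \eqref{eq: greedy}, \eqref{eq: variation} and \eqref{eq: tangent}, we get
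\[
\sum_{j=1}^{\ell-1}\|P(DQ_{J_j})P\|\leq\big(2\eta+6L^2/K\big)|I|+\xi_I .
\]
By Lemma~\ref{lem: many} and \eqref{eq: choice},
\[
\lambda(Q_{[t_1,t_\ell]})\leq\sum_{j=1}^{\ell-1}\lambda(Q_{J_j})+2\zeta|I|+C_\zeta\xi_I .
\]
Applying \eqref{eq: finite} to the three intervals $J_0$, $[t_1,t_\ell]$ and $J_\ell$ gives \eqref{eq: across}.

\smallskip\noindent{\bf Step 5.} \emph{Conclusion.}
Combine \eqref{eq: inside} with \eqref{eq: across} and let $h\to0$. We obtain $\lambda(Q_I)\leq6\zeta|I|+C\xi_I$. Since $\zeta$ was arbitrary, $(\ast_n)$ follows.

The hypothesis of $(\ast_0)$ is always satisfied. Taking $I=I_0$ and $\zeta=1/(2m)$, and using \eqref{eq: total}, we get $1/m-C\e\leq1/(2m)+C\e$. Thus $\e\geq c$.
\end{proof}

\subsection{Spaces with few parameters}\label{sec: params}

\begin{proposition}\label{prop: params}
Let $m\geq2$, and let $\fa\subset\uu(k)$ be a real subspace with $\dim\fa<m^2/2$. Then $\e(\fa)>0$ for almost every $(a_+,a_-)\in\HH^2$.
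\end{proposition}

\begin{proof}
Let $\chi(A):=I-2\ii(A+\ii I)^{-1}$ be the Cayley transform. It maps Hermitian matrices injectively to unitary ones. By the resolvent identity,
\[
\|\chi(A)\Psi-\Psi\chi(a)\|_\HS\leq2\|A\Psi-\Psi a\|_\HS .
\]
Let $\mathcal W$ be the closure of the set of pairs $(\chi(A_+-\omega I),\chi(A_--\omega I))$, with $A_\pm$ and $\omega$ as in the definition of $\e(\fa)$. It is compact and semialgebraic, of dimension at most $2\dim\fa+1$.

Suppose that $(a_+,a_-)$ is irreducible and $\e(\fa)=0$. By compactness there are $(W_+,W_-)\in\mathcal W$ and $\Psi\neq0$ with $W_\pm\Psi=\Psi\chi(a_\pm)$. Then $\Psi^*\Psi$ commutes with $\chi(a_\pm)$, so it is a scalar. Thus $(\chi(a_+),\chi(a_-))$ is unitarily equivalent to an irreducible summand of $(W_+,W_-)$.

For given $W_\pm$, this confines $(a_+,a_-)$ to finitely many orbits under unitary conjugation, each of dimension at most $m^2-1$. The relation between $W_\pm$ and $a_\pm$ is semialgebraic. So the irreducible pairs with $\e(\fa)=0$ lie in a semialgebraic set of dimension at most $2\dim\fa+m^2<2m^2$.
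\end{proof}

\section{Laws that sparse patterns barely distinguish}\label{sec: laws}

\subsection{Tilting the telegraph process}

We now convert a lower bound on the mismatch into exponential decay.

\begin{proposition}\label{prop: telegraph}
Let $m\geq2$, and let $(a_+,a_-)$ be irreducible. There are laws $\nu_N$ with $\dd\nu_N/\dd\mu_N\leq2$ such that \eqref{eq: dense} holds for all large $N$ and, for every $k$ and every real subspace $\fa\subset\uu(k)$,
\[
\Delta_\fa(\mu_N,\nu_N)\leq5e^{-\kappa N},\qquad\kappa:=\min\{1,\e(\fa)^2/25\}.
\]
\end{proposition}

\begin{proof}
There are three steps.

\smallskip\noindent{\bf Step 1.} \emph{The laws.}
Let $(\sigma_t)_{t\geq0}$ be the stationary Markov chain on $\{+1,-1\}$ that flips at rate $1$. Then $\gamma_t:=\int_0^t\sigma_{Nu/T}\,\dd u$ has law $\mu_N$. Given $M$, put $\ii A_\pm:=(T/N)(M_0\pm M_1)$. Let $Y$ and $U$ solve
\[
\dot Y_t=\ii Y_tA_{\sigma_t},\quad Y_0=I_k,\qquad\qquad\dot U_t=\ii U_ta_{\sigma_t},\quad U_0=I_m .
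\]
Then $\dev_\gamma(M)=Y_N$. Likewise $U_N=\dev_\gamma(M^\star)$ for some $M^\star\in\uu(m)^{d+1}$.

The first row of $U_N$ is a unit vector. So for some $j$, the real or the imaginary part $g$ of $(U_N)_{1j}$ has $\E g^2\geq1/(2m)$. The variable $g$ is a function of $\gamma$ with $|g|\leq1$. Define
\[
\dd\nu_N:=\Big(1+\tfrac12(g-\E g)\Big)\dd\mu_N .
\]
This is a law with density at most $2$, and
\begin{equation}\label{eq: cov}
\Phi_{\nu_N}(M)-\Phi_{\mu_N}(M)=\tfrac12\big(\E[gY_N]-\E[g]\,\E[Y_N]\big).
\end{equation}

\smallskip\noindent{\bf Step 2.} \emph{The upper bound.}
Let $M\in\fa^{d+1}$. On pairs $\Psi=(\Psi_+,\Psi_-)$ of $k\times m$ matrices, with the Hilbert--Schmidt inner product, define
\[
(\mathcal S_t\Psi)_\pm:=\E\big[Y_t\Psi_{\sigma_t}U_t^*\,\big|\,\sigma_0=\pm1\big].
\]
By the Markov property, $\mathcal S_t=e^{t\mathcal L}$ with
\[
(\mathcal L\Psi)_\pm=\ii(A_\pm\Psi_\pm-\Psi_\pm a_\pm)+\Psi_\mp-\Psi_\pm .
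\]
For real $\omega$ we have ${\rm Re}\langle(\mathcal L-\ii\omega)\Psi,\Psi\rangle=-\|\Psi_+-\Psi_-\|_\HS^2$. Suppose that $\Psi$ has norm $1$ and $(\mathcal L-\ii\omega)\Psi$ has norm $\eta\leq1$. Then
\[
\|\Psi_+-\Psi_-\|_\HS\leq\sqrt\eta,\qquad\|(A_\pm-\omega I)\Psi_\pm-\Psi_\pm a_\pm\|_\HS\leq\eta+\sqrt\eta\leq2\sqrt\eta .
\]
So $\e(\fa)\leq5\sqrt\eta$, and hence $\eta\geq\kappa$. By (R4), $\|\mathcal S_N\|\leq5e^{-\kappa N}$.

Let both $\Psi_\pm$ have a unit vector $x$ as their $j$-th column, and zeros elsewhere. The average of the two components of $\mathcal S_N\Psi$ has norm at most $\|\mathcal S_N\|$. Its first column is $\E\big[\overline{(U_N)_{1j}}\,Y_N\big]x$. Therefore
\[
\big\|\E\big[\overline{(U_N)_{1j}}\,Y_N\big]\big\|\leq5e^{-\kappa N}.
\]
The same argument applies to the conjugate tuple $\overline M$, and gives the same bound for $\E[(U_N)_{1j}Y_N]$. Hence $\|\E[gY_N]\|\leq5e^{-\kappa N}$. Taking $M=0$ gives $|\E g|\leq5e^{-\kappa N}$. The upper bound now follows from \eqref{eq: cov}.

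\smallskip\noindent{\bf Step 3.} \emph{The lower bound.}
The space $\{0\}\subset\uu(1)$ has positive mismatch. Indeed, $\e(-\omega,-\omega)$ is continuous in $\omega$ and tends to infinity with $|\omega|$. It never vanishes, because $a_+$ and $a_-$ have no common eigenvector. So Step~2 shows that $\E g\to0$ as $N\to\infty$.

Take $M=M^\star$ in \eqref{eq: cov}. The real or imaginary part of the $(1,j)$-entry is
\[
\tfrac12\big(\E g^2-(\E g)^2\big)\geq\frac1{4m}-o(1),
\]
which proves \eqref{eq: dense}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm: B} and \ref{thm: C}]
For Theorem~\ref{thm: B}, fix for each $m$ one irreducible pair as in Lemma~\ref{lem: generic}, and apply Proposition~\ref{prop: telegraph}. Part (i) follows from Proposition~\ref{prop: tw}, with $\beta=2/\theta$. Part (ii) follows from Proposition~\ref{prop: pw}. For Theorem~\ref{thm: C}, use instead an irreducible pair supplied by Proposition~\ref{prop: params}.
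\end{proof}

\begin{remark}
In Proposition~\ref{prop: pw} the graph served only to bound the ranks of the blocks with rows $1,\ldots,v$ and columns $v+1,\ldots,k$. So the bound $\|\Phi_{\mu_N}(M)-\Phi_{\nu_N}(M)\|\leq5e^{-cN}$ of Theorem~\ref{thm: B}(ii) holds for every skew-Hermitian $M$ for which these blocks of $M_0\pm M_1$ have rank at most $m/130$. This includes the case where $M_0$ and $M_1$ are each diagonal plus a matrix of rank at most $m/260$.
\end{remark}

\subsection{Rougher paths}

Finally, Theorem~\ref{thm: A} does not extend to $p>2$. For Brownian paths we read \eqref{eq: dev} in the Stratonovich sense. The next result applies to grids of every size.

\begin{proposition}\label{prop: BM}
Let $\mu$ be the Wiener measure on paths in $\R^{11}$ over $[0,T]$. There are probability measures $\nu_N$ with $\dd\nu_N/\dd\mu\leq2$ such that $\Delta_{\uu(32)}(\mu,\nu_N)\geq1/160$ for large $N$, whereas $\Delta_{\uu(G)}(\mu,\nu_N)\leq e^{-N/2}$ for every graph $G$ of maximum degree at most $4$.
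\end{proposition}

\begin{proof}
By Brownian scaling we may work on $[0,N]$. Let $a_1,\ldots,a_{11}$ be pairwise anticommuting Hermitian unitaries on $\C^{32}$, and let $a_0:=0$. Let $U$ be the development with coefficients $\ii a_j$, and $Y$ the one with coefficients $\ii A_j\in\uu(G)$. Put $\mathcal A_j\Psi:=A_j\Psi-\Psi a_j$. These operators are self-adjoint, and It\^o's formula gives
\[
\E[Y_N\Psi U_N^*]=e^{N\mathcal L}\Psi,\qquad\mathcal L:=\ii\mathcal A_0-\frac12\sum_{j=1}^{11}\mathcal A_j^2 .
\]

For each real unit vector $(c_j)$, the matrix $\sum_{j\geq1}c_ja_j$ is unitary. Treating real and imaginary parts separately, we get $\sum_{j\geq1}|\langle\psi a_j,y\rangle|^2\leq2|\psi|^2|y|^2$ for all row vectors $\psi,y$. Let $\psi_v$ be the $v$-th row of $\Psi$. The $v$-th rows of all the matrices $A_j\Psi$ lie in one space of dimension at most $5$, spanned by $\psi_v$ and the rows of the neighbours of $v$. The squared distances of the eleven vectors $\psi_va_j$ from this space add up to at least $(11-2\cdot5)|\psi_v|^2$.

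Hence $\sum_{j\geq1}\|\mathcal A_j\Psi\|_\HS^2\geq\|\Psi\|_\HS^2$, and so $\|e^{N\mathcal L}\|\leq e^{-N/2}$. Define $g$ and $\nu_N$ as in Proposition~\ref{prop: telegraph}. As there, $\|\E[gY_N]\|$ and $|\E g|$ are at most $e^{-N/2}$, and both claims follow from \eqref{eq: cov}.
\end{proof}

\end{document}
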